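# The complexity of finding risk-averse low-diameter clusters in random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the risk-averse $k$-club problem on the random graph $G(n,p)$ for fixed $k\ge2$. Let $\lambda=n^{k-1}p^k$ and $m=\binom n2e^{-\lambda}$. Our results cover all densities outside a window $\lambda=\ln n+O(\ln\ln n)$ and hold with high probability over the graph. Below the window, there are only polynomially many maximal $k$-clubs, and a branch-and-bound algorithm lists them in polynomial time. Above it, there are $2^{(1+o(1))m}$ of them whenever $m\to\infty$. Nevertheless, a $k$-club of maximum nonnegative weight can be found in polynomial time on both sides. The risk-averse problem behaves differently. For $\lambda=c\ln n$ with rational $1<c<2$, every lower semi-continuous expectation-bounded risk measure, and worst-case stochastic weights, the exponent $m$ is optimal under the randomized strong exponential time hypothesis. Unless NP = RP, the problem remains intractable at these densities even if the weights are fixed before the graph is drawn.

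**Keywords:** $k$-club; random graphs; risk measures; average-case complexity; combinatorial branch-and-bound

## 1 Introduction

A $k$-club is a set of vertices that induces a subgraph of diameter at most $k$ [2]. It is a standard model of a cohesive cluster when cliques are too restrictive. Finding a largest $k$-club is NP-hard [4], and so is deciding whether a given $k$-club can be enlarged [17]. Exact methods rely mostly on branching [7, 9, 17, 19]. The usual worst-case bound is $O^*(1.62^n)$ [9, 10], which monotone local search [12] applied to the algorithm of [19] lowers to $1.5^{n+o(n)}$. Conditional lower bounds in terms of the number of deleted vertices are given in [13].

Rysz, Pajouh, Krokhmal and Pasiliao [18] considered graphs whose vertices carry random losses, and asked for the $k$-club that supports the least risky portfolio. They gave an NP-hardness reduction and a branch-and-bound algorithm, which they tested on Erdős–Rényi graphs. As the density grew, the running time first rose and then fell. They attributed the fall to the shrinking diameter of the graph.

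This observation raises two questions. At which densities is the problem hard, as opposed to being slow for one algorithm? Is the difficulty due to the $k$-club constraint or to risk aversion? The threshold at which the whole graph becomes a $k$-club is classical [6], but we are not aware of earlier answers to either question. For cliques ($k=1$), even the deterministic problem has no known polynomial algorithm on $G(n,1/2)$ [15].

In this work, we answer both questions for every fixed $k\ge2$, except in a window of densities of relative width $O(\ln\ln n/\ln n)$. Outside the window, the deterministic maximum weight problem is polynomially solvable with high probability. The risk-averse problem is easy, then hard, and then easy again, and at the hard densities $n^{k-1}p^k=c\ln n$, $1<c<2$, we determine its exponent under the strong exponential time hypothesis. The lower bounds apply to almost every graph, yet rest only on worst-case assumptions, because the hard instance is carried by the stochastic weights. They also hold for each fixed lower semi-continuous expectation-bounded risk measure, whereas the reduction in [18] selects a particular one.

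Several tools are borrowed. Branching on a distant pair of vertices appears in [7, 9, 19]. Our bound on the branching depth uses a variant of the semi-ladders of Fabiański et al. [11], together with the vertex–edge counting of Shelah and Spencer [20]. The decomposition into small components is in the spirit of Beck [5], and its analysis uses the intermediate-size argument of Aizenman and Lebowitz [1].

Section 2 defines the problem and states the results. Section 3 develops the two algorithms, and Section 4 proves the lower bounds. Section 5 specializes the results to higher moment coherent risk measures.

## 2 Risk-averse $k$-club problem on random graphs

Fix $k\ge2$, and let $G=(V,E)$ have $n$ vertices. A path is *short* if it has at most $k$ edges, and a pair of vertices is *far* if no short path of $G$ joins it. A set $S\subseteq V$ is a $k$-club if $G[S]$ has diameter at most $k$. It is *maximal* if no other $k$-club contains it.

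Let $X_v$, $v\in V$, be random losses, given by a finite list of scenarios, and let $\rho$ be a lower semi-continuous (l.s.c.) risk measure. Following [18], the risk of a set $S$ is

$$\mathscr R(S)=\min\Big\{\rho\Big(\sum_{v\in S}u_vX_v\Big):\ \sum_{v\in S}u_v=1,\ u\ge0\Big\}.\tag{1}$$

The *risk-averse $k$-club problem* (RA-$k$) asks for a $k$-club of minimum risk. Since $\mathscr R$ does not increase when $S$ grows, some maximal $k$-club is optimal. The same holds for the *maximum weight $k$-club problem*, in which the weights are deterministic and nonnegative. The measure $\rho$ is *expectation-bounded* if $\rho(X)\ge\mathsf EX$, with equality exactly when $X$ is constant.

From now on $G=G(n,p)$ with $p=p(n)$, and

$$L=\ln n,\qquad d=np,\qquad \lambda=d^k/n,\qquad m=\tbinom n2e^{-\lambda}.$$

Constants may depend on $k$, and "w.h.p." means with probability tending to one. We consider two ranges of densities:

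$$\textit{sparse: }\ \lambda\le L-16k\ln L,\qquad\qquad \textit{dense: }\ \lambda-L-\ln L\to\infty .$$

**Theorem 1** *In the sparse range, w.h.p. Algorithm 1 below runs in polynomial time and outputs a list of $k$-clubs that includes every maximal one.*

**Theorem 2** *In the dense range, w.h.p. $G$ has at most $n\,2^{(1+o(1))m}$ maximal $k$-clubs, and their number is $2^{(1+o(1))m}$ if $m\to\infty$. W.h.p., they can be listed in polynomial time per $k$-club, and a maximum weight $k$-club can be found in polynomial time.*

The good events in these theorems depend on the graph alone. Hence the following consequence holds simultaneously for all weights and all l.s.c. risk measures.

**Corollary 1** *In both ranges, w.h.p. the maximum weight $k$-club problem is solvable in polynomial time. W.h.p., the number of steps and evaluations of (1) needed to solve RA-$k$ is at most $n^{O(1)}$ in the sparse range and at most $2^{(1+o(1))m}n^{O(1)}$ in the dense range.*

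For the lower bounds, we use the randomized strong exponential time hypothesis (SETH). It states that for every $\varepsilon>0$ there is a clause width for which satisfiability of formulas with $r$ variables has no bounded-error algorithm running in time $O(2^{(1-\varepsilon)r})$. In the next two theorems, $c\in(1,2)$ is a fixed rational number, $\lambda=cL$, and $\rho$ is any fixed l.s.c. expectation-bounded risk measure. Thus $m\sim n^{2-c}/2$.

**Theorem 3** *Assume randomized SETH, and let $\varepsilon,\zeta>0$. No algorithm with running time $2^{(1-\varepsilon)m}n^{O(1)}$ has the following property for all large $n$: with probability at least $\zeta$ over $G$, it solves RA-$k$ on $G$ for all weights with values in $\{0,1,2\}$ and at most $n$ equally likely scenarios.*

**Theorem 4** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $\zeta>0$. No polynomial-time algorithm has the following property for all large $n$: for every choice of rational weights in $[0,2]$ with at most $n$ equally likely scenarios, made before $G$ is drawn, it solves RA-$k$ with probability at least $\zeta$.*

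## 3 Solution approaches for random graphs

### 3.1 Probabilistic estimates

In this subsection, $1\le\lambda\le3L$, so that $d=n^{1/k+o(1)}$. Put $\eta=n^{-1/(2k)}$.

Let $F$ be a graph on $O(L)$ vertices of $V$. Give each path $\gamma$ in the complete graph on $V$ the *weight* $p^{|E(\gamma)\setminus E(F)|}$. The short paths with both ends in $F$ satisfy three bounds.

- (W1) Their total weight is at most $n^{o(1)}$.
- (W2) Those with an interior vertex in $F$ and an edge outside $F$ have total weight at most $n^{-1/k+o(1)}$.
- (W3) Those with two prescribed ends and an edge outside $F$ have total weight at most $3\lambda$.

To see this, cut a path into pieces at its vertices in $F$. There are $L^{O(1)}$ choices for these vertices and for the lengths of the pieces. The pieces of length $\ell$ with given ends, other than edges of $F$, have total weight at most $d^\ell/n$. This equals $\lambda$ for $\ell=k$ and is at most $\lambda/d$ for $\ell<k$. In (W2), every piece is shorter than $k$. Bound (W3) follows by adding the paths with a single piece to those in (W2).

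We say that a pair is *blocked* by $U\subseteq V$ if every short path of $G$ joining it has an interior vertex in $U$. This is a decreasing event. The far pairs are those blocked by $\emptyset$.

**Proposition 1** *Let $P$ be a set of $t\le3L$ pairs, and let $|U|\le6L$. For large $n$, the probability that all pairs of $P$ are blocked by $U$ lies between $(1-\eta)e^{-\lambda t}$ and $(1+\eta)e^{-\lambda t}$.*

**Proof:** Consider the potential short paths $\gamma$ that join a pair of $P$ and have no interior vertex in $U$. By the Harris and Janson inequalities [3], the probability that none is present lies between $\prod_\gamma(1-p^{|E(\gamma)|})$ and $e^{-\mu+\Delta}$. Here $\mu=\sum_\gamma p^{|E(\gamma)|}$, and $\Delta$ sums $p^{|E(\gamma)\cup E(\gamma')|}$ over pairs of distinct paths that share an edge.

Counting paths by length gives $|\mu-\lambda t|\le n^{-1/k+o(1)}$. Of two distinct paths sharing an edge, one, say $\gamma'$, has an edge outside the other. It also has an interior vertex on $\gamma$. Applying (W2) to the graph formed by $\gamma$ and the ends of $P$ gives $\Delta\le\mu\, n^{-1/k+o(1)}$. Finally, the product is at least $e^{-\mu/(1-p)}$, and $\mu p\le n^{-1/k+o(1)}$. $\square$

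In particular, the number $Y$ of far pairs within any prescribed collection of $M$ pairs satisfies

$$\mathsf EY=(1+O(\eta))Me^{-\lambda},\qquad \operatorname{Var}Y\le \mathsf EY+O(\eta)(\mathsf EY)^2.\tag{2}$$

We also need the matrix Bernstein inequality [21] in the following form. Let $J$ be the matrix with zeros on the diagonal and ones elsewhere. If $A$ is the adjacency matrix of $G(n,q)$ and $nq\ge L$, then

$$\mathsf P\big\{\|A-qJ\|\ge y\sqrt{nqL}\big\}\le 2n^{1-y}\qquad(y\ge6).\tag{3}$$

### 3.2 A combinatorial branch-and-bound algorithm for the sparse range

Couple $G$ as a subgraph of a random graph $G^+$ with $\lambda=L-16k\ln L$. Every $k$-club of $G$ is a $k$-club of $G^+$. In the proofs of Propositions 2 and 3, the parameters $p,d,\lambda$ refer to $G^+$.

**Proposition 2** *W.h.p., every $k$-club of $G^+$ has $O(\sqrt n\,L^{(k+1)/2})$ vertices.*

**Proof:** Put $q=e^{-\lambda}$, $D=nq=L^{16k}$ and $\ell=\lfloor L/(12k\ln L)\rfloor$. Let $\Phi$ be the adjacency matrix of the graph of far pairs of $G^+$, and let $B=\Phi-qJ$. Define $\tilde B$ in the same way from $G(n,q)$.

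Integrating (3) gives

$$\beta:=(\mathsf E\operatorname{tr}\tilde B^{2\ell})^{1/2\ell}=O\big(n^{1/2\ell}\sqrt{DL}\big)=D\,L^{1/2-2k+o(1)}=O(D/L^3).$$

Expand $\operatorname{tr}(\Phi-qJ)^{2\ell}$ into signed terms, each a power of $q$ times a product of at most $2\ell$ entries of $\Phi$. By Proposition 1, the expectation of each term agrees with its counterpart for $G(n,q)$ up to relative error $\eta$. Therefore

$$\mathsf E\operatorname{tr}B^{2\ell}\le\beta^{2\ell}+\eta\,\mathsf E\operatorname{tr}(\tilde B+2qJ)^{2\ell}\le\beta^{2\ell}+\eta(\beta+2D)^{2\ell}.$$

The last step is the triangle inequality for the norm $(\mathsf E\operatorname{tr}(\cdot)^{2\ell})^{1/2\ell}$. Since $\eta^{1/2\ell}\le L^{-3}$, Markov's inequality gives $\|B\|=O(D/L^3)$ w.h.p.

A $k$-club $S$ of size $s$ contains no far pair. Hence $qs(s-1)=|\mathbf 1_S^{\top}B\mathbf 1_S|\le\|B\|s$, and so $s=O(n/L^3)$.

By (3), w.h.p. the adjacency matrix of every $s$-vertex induced subgraph of $G^+$ has norm at most $ps+6\sqrt{dL}$. A $k$-club contains at least $s^2$ walks of length at most $k$. Thus

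$$s^2\le s\big(1+ps+6\sqrt{dL}\big)^k .$$

Since $(ps)^k/s=\lambda(s/n)^{k-1}=o(1)$, it follows that $s=O((dL)^{k/2})$, as claimed. $\square$

For a finite graph $F$, define

$$\delta(F)=k|V(F)|-(k-1)|E(F)|.$$

**Proposition 3** *For every fixed $b$, w.h.p. the following hold in the sparse range.*

*(a) Every subgraph $F$ of $G$ with at most $b$ vertices has $\delta(F)\ge0$.*

*(b) For every $k$-club $S$ of $G$, there is a set $Z$ of at most 22 vertices such that every vertex of $S$ is within distance $k-1$ of $Z$ in $G$.*

**Proof:** The expected number of copies of a fixed $F$ in $G^+$ is at most $n^{\delta(F)/k}\lambda^{|E(F)|/k}$, which gives (a).

For (b), write $N_S[y]$ for the closed neighborhood of $y$ in $G[S]$. For any $y\in S$, every vertex of $S$ is within distance $k-1$ of $N_S[y]$ in $G[S]$. So it suffices to find a vertex of degree at most 21.

For an integer $h$, the probability that some $s$-set spans at least $hs$ edges of $G^+$ is at most $[n(2sp/h)^h]^s$. Taking $h=11$ shows that w.h.p. every set with $sp\le n^{-1/10}$ has such a vertex. By Proposition 2, this covers all $k$-clubs when $k\ge3$.

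It remains to consider $k=2$ and $n^{-1/10}<sp=O(L^2)$. Then $s\ge n^{2/5-o(1)}$. Taking $h=\lceil L^3\rceil$ shows that w.h.p. all such sets span fewer than $hs$ edges. Also, w.h.p. any two vertices have at most $10L$ common neighbors.

Choose $y\in S$ of degree at most $2h$ in $G[S]$. Since $N_S[y]$ dominates $S$, some $z\in S$ has $|N_S[z]|\ge s/(2h+1)$. Suppose that $x\in S\setminus N_S[z]$. The set $N_S[x]$ dominates $N_S[z]$, and each of its members dominates at most $10L+2$ vertices of $N_S[z]$. Thus $x$ has degree at least $s/L^{O(1)}$ in $G[S]$, and the edge count allows only $L^{O(1)}$ such vertices $x$. But each neighbor of $x$ in $S$ is either another such vertex or a common neighbor of $x$ and $z$. This is a contradiction, so we may take $Z=\{z\}$. $\square$

Algorithm 1 tries every possible $Z$. It then maintains a set $Q$ of vertices that must be kept and a set $W$ of vertices that may be kept, much as in [18]. It branches only on pairs that violate the diameter bound.

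**Algorithm 1:** Combinatorial branch-and-bound algorithm

```
for each nonempty Z ⊆ V with |Z| ≤ 22 do
    Search({v ∈ V : dist_G(v, Z) ≤ k − 1}, ∅);

Search(W, Q):
    while Q ⊆ W and some v ∈ W is at distance > k in G[W]
          from a vertex of Q do
        W := W \ {v};
    if Q ⊄ W then return;
    if W is a k-club then output W and return;
    select x, y ∈ W at distance > k in G[W];
    Search(W \ {x}, Q);
    Search(W, Q ∪ {x});
```

The next proposition, which is deterministic, shows that the second branch can be taken only a bounded number of times.

**Proposition 4** *There is a constant $b=b(k)$ with the following property. Let $G$ be any graph satisfying Proposition 3(a), and let $|Z|\le22$. Then there are no sets $W_1\supseteq\dots\supseteq W_b$ and vertices $x_j,y_j\in W_j$ such that*

- *(C1) every vertex of $W_1$ is within distance $k-1$ of $Z$ in $G$;*
- *(C2) $x_j$ and $y_j$ are at distance more than $k$ in $G[W_j]$;*
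- *(C3) for $i<j$, we have $x_i\in W_j$, and every vertex of $W_j$ is within distance $k$ of $x_i$ in $G[W_j]$.*

**Proof:** Suppose that no $b$ works. All the conditions are first-order. By the compactness theorem [8], there is an infinite graph $G$ with $\delta\ge0$ on all finite subgraphs, together with a finite set $Z$ and an infinite sequence satisfying (C1)–(C3). The $x_j$ are distinct by (C2) and (C3).

*Step 1: a limit graph.* Fix a nonprincipal ultrafilter on the positive integers, to which "almost all" will refer. Let $G^*$ be the ultrapower of $G$. Its vertices are sequences of vertices of $G$, identified when they agree at almost all indices. Adjacency and bounded distances hold in $G^*$ exactly when they hold at almost all indices (Łoś's theorem [8]). Constant sequences are identified with vertices of $G$ and called *old*. The other vertices are *new*.

Let $W$ consist of the sequences $(v_j)$ with $v_j\in W_j$ for almost all $j$, and write $\operatorname{dist}$ for distance in $G^*[W]$. Put $x=(x_j)$ and $y=(y_j)$. Then $\operatorname{dist}(x,y)>k$. Each old vertex $x_i$ belongs to $W$. Every $v\in W$ satisfies $\operatorname{dist}(v,x_i)\le k$ for all $i$, and is within distance $k-1$ of $Z$ in $G^*$.

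For a finite subgraph $F$ of $G^*$, put

$$\delta^*(F)=k\,\#\{\text{new vertices of }F\}-(k-1)\,\#\{\text{edges of }F\text{ with a new end}\}.$$

A new vertex avoids any given finite subset of $G$ at almost all indices. Hence $G$ contains arbitrarily many copies of $F$ that share the old vertices and are otherwise disjoint. The union of $t$ such copies has $\delta\le O(1)+t\delta^*(F)$. Therefore $\delta^*(F)\ge0$.

Now add to $F$ a short path, each end of which is old or in $F$. Cut it into pieces at the vertices that are old or in $F$. A piece that is an edge of $F$, or an edge with two old ends, leaves $\delta^*$ unchanged. Any other piece, of length $\ell$, changes $\delta^*$ by

$$k(\ell-1)-(k-1)\ell=\ell-k\le0.\tag{4}$$

*Step 2: tied vertices.* Call $v\in W$ *tied* if there are an old vertex $w\in W$ and an integer $a$ such that

$$\operatorname{dist}(v,w)\le k-a,\qquad \operatorname{dist}(w,x_i)\le a\ \text{ for almost all } i.$$

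Necessarily $a\ge1$, since the $x_i$ are distinct. Every old vertex of $W$ is tied to itself with $a=k$.

The vertex $y$ is not tied. Indeed, if $\operatorname{dist}(w,x_i)\le a$ for an old $w$, then the same bound holds in $G[W_j]$ for some $j\ge i$, and hence in $G[W_i]$. If this happens for almost all $i$, then $\operatorname{dist}(w,x)\le a$. So $y$ being tied would give $\operatorname{dist}(x,y)\le k$.

Among the untied vertices, choose $v$ at maximum distance $r\le k-1$ from $Z$ in $G^*$. It is new. Choose a finite subgraph $F$ containing $v$ with $\delta^*(F)$ minimum.

*Step 3: a path of new vertices.* Let $\gamma_i$ be a shortest path from $v$ to $x_i$ in $G^*[W]$, and let $w_i$ be its first old vertex. If $w_i$ is reached in fewer than $k$ steps, then (4) and the minimality of $F$ imply $w_i\in F$. If this happened for almost all $i$, then one vertex $w$ would equal $w_i$ for almost all $i$. Then $v$ would be tied to $w$ with $a=k-\operatorname{dist}(v,w)$. So for almost all $i$, the path $\gamma_i$ has length $k$ and $x_i$ is its only old vertex.

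At most four of the $x_i$ are adjacent to almost all $x_{i'}$, because $\delta(K_{5,5})=25-15k<0$. Fix $i$ as above such that $x_i$ is not one of these vertices and lies in neither $F$ nor $Z$. The last edge of $\gamma_i$ is not in $F$. By (4) and minimality, the interior of $\gamma_i$ is disjoint from $F$, and $F'=F\cup\gamma_i$ is also a minimizer.

Let $v'$ be the neighbor of $v$ on $\gamma_i$. It is new, since $k\ge2$. We claim:

$(*)$ *A path in $G^*$ of length at most $k-1$ from $v'$ to an old vertex that avoids $v$ must have length $k-1$ and end at $x_i$.*

Indeed, by (4) and minimality, all its edges with a new end lie in $F'$. The interior vertices of $\gamma_i$ have degree two in $F'$, so the path must follow $\gamma_i$.

*Step 4: the contradiction.* If $v'$ is untied, then its distance from $Z$ is at most $r$. A shortest path from $v'$ to $Z$ therefore avoids $v$, and $(*)$ gives $x_i\in Z$. This was excluded.

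If $v'$ is tied by $w$ and $a$, then a shortest path from $v'$ to $w$ in $G^*[W]$ has length at most $k-a\le k-1$. It avoids $v$, since otherwise $v$ would be tied. By $(*)$, $w=x_i$ and $a=1$. Thus $x_i$ is adjacent to almost all $x_{i'}$, which was also excluded. $\square$

**Proof of Theorem 1:** Take $b$ from Proposition 4, and assume the conclusions of Proposition 3. Let $S$ be a maximal $k$-club. It is contained in one of the initial sets $W$. The condition $Q\subseteq S\subseteq W$ is preserved by the pruning loop and by one of the two branches. Hence $S$ is contained in an output, and equals it by maximality.

Along a path of the search tree, the calls at which the second branch is taken give sets and vertices satisfying (C1)–(C3). So the second branch is taken fewer than $b$ times, while the first is taken at most $n$ times. Each of the $O(n^{22})$ search trees therefore has $O(n^b)$ nodes. $\square$

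### 3.3 A decomposition algorithm for the dense range

For a set $P$ of pairs, let $U(P)$ be the set of their ends. Start with $P=\emptyset$, and repeatedly add a pair outside $P$ that is blocked by $U(P)$. The process takes polynomial time. By monotonicity, its result $P^*$ does not depend on the order of additions. Put $U=U(P^*)$ and $K=V\setminus U$.

Call two pairs *linked* if they share an end, or if an end of one lies on a short path of $G$ joining the other. Let $P_1,P_2,\dots$ be the connected components of $P^*$ under this relation. The *blocks* $U_i=U(P_i)$ partition $U$. A set $T\subseteq U_i$ is *admissible* if $K\cup T$ is a $k$-club.

**Proposition 5** *In any graph, if $S$ is a $k$-club, then so is $S\cup K$. The $k$-clubs containing $K$ are exactly the sets $K\cup T_1\cup T_2\cup\cdots$ with each $T_i\subseteq U_i$ admissible.*

**Proof:** Every pair outside $P^*$, and in particular every pair with an end in $K$, is joined by a short path with interior in $K$. This proves the first statement. A short path joining a pair of $P_i$ meets $U$ only in $U_i$, which proves the second. $\square$

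A component consisting of a single pair is called an *isolated pair*. Such a pair is blocked by its own ends, so it is far. Its admissible sets are the empty set and the two singletons.

Put $\theta=\lambda ne^{-\lambda}$. In the dense range, $\theta\to0$.

**Proposition 6** *In the dense range, w.h.p. every component has at most $L$ pairs, and at most $\sqrt\theta\,m$ pairs of $P^*$ are not isolated.*

**Proof:** If $\lambda\ge3L$, then (2) and monotonicity show that w.h.p. there are no far pairs, so $P^*=\emptyset$. Assume $\lambda\le3L$.

*Certificates.* Let $P$ be a connected set of $t\le3L$ pairs. We list its pairs one at a time while building a subgraph $F$ of $G$. Start by listing any pair, with $F$ consisting of its two ends. Each further step lists a pair $f\in P$, using as an *anchor* either a vertex of $F$ or a listed pair. There are three kinds of step.

- (A) The anchor is a vertex of $F$ that is an end of $f$. Add the other end to $F$.
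- (B) The anchor is a listed pair, and a short path $\gamma$ joining it contains an end of $f$ that is outside $F$. Add $\gamma$ and both ends of $f$ to $F$.
- (C) Both ends of $f$ are outside $F$, and the anchor is a vertex of $F$ on a short path $\gamma$ joining $f$. Add $\gamma$ to $F$.

By connectivity, some step is possible until all pairs are listed. Order the potential anchors by the time of their creation, breaking ties by a fixed rule, and always use the earliest usable one. An anchor that is unusable stays unusable, because $F$ grows and the set of unlisted pairs shrinks. So the positions of the successive anchors form a nondecreasing sequence. At most $(k+2)t$ anchors are created, and hence there are at most $2^{(k+3)t}$ such sequences.

Give a possible certificate the weight $p^{|E(F)|}e^{-\lambda t}$. The first pair contributes a total weight of $m$. Given the previous steps and the anchor, each further step contributes a factor $O(\theta)$, as follows.

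- Step (A) contributes at most $ne^{-\lambda}$.
- Step (B) contributes at most $3\lambda\cdot k\cdot ne^{-\lambda}$, by (W3).
- In step (C), paths meeting $F$ only at the anchor contribute $O(d^ke^{-\lambda})=O(\theta)$. For any other path, the two end segments outside $F$ have total length at most $k-1$. By (W1), these paths contribute at most $n^{o(1)}d^{k-1}e^{-\lambda}=o(\theta)$.

The total weight of all certificates with $t$ pairs is therefore at most $m(C\theta)^{t-1}$ for a constant $C$.

*Closed sets.* Call $P$ *closed* if all its pairs are blocked by $U(P)$, and *almost closed* if this holds with at most one exception. The event $F\subseteq G$ is increasing, while blocking is decreasing. By Harris's inequality and Proposition 1, the expected numbers of connected closed and connected almost closed sets of $t$ pairs are at most

$$2m(C\theta)^{t-1}\qquad\text{and}\qquad 2te^{\lambda}m(C\theta)^{t-1}\le tn^2(C\theta)^{t-1},\tag{5}$$

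respectively.

At every stage of the construction of $P^*$, each current component is closed. Suppose that adding a pair $f$ creates the first component with more than $L$ pairs. Start with $f$, and attach the previous components linked to it one at a time. This produces a connected almost closed set with $L<t\le2L$ pairs. By (5), the probability of this event tends to zero.

By the first bound in (5), the expected total size of all connected closed sets with $2\le t\le L$ is $O(\theta m)$. Markov's inequality completes the proof. $\square$

**Proof of Theorem 2:** Assume the conclusions of Proposition 6. Each block has at most $2^{2L}\le n^2$ subsets, so all admissible sets can be found in polynomial time. By Proposition 5, the maximal $k$-clubs are obtained by choosing a maximal admissible set in each block independently. A maximum weight $k$-club is obtained by choosing a heaviest one in each block.

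If there are $I$ isolated pairs, the number of maximal $k$-clubs lies between $2^I$ and $2^I4^{\sqrt\theta m}$. Every far pair belongs to $P^*$, so $I$ differs from the number of far pairs by at most $\sqrt\theta\,m$. By (2), w.h.p. the latter number is $(1+o(1))m$ if $m\to\infty$, and at most $L$ if $m$ is bounded. The general upper bound follows by passing to subsequences. $\square$

## 4 Computational complexity

In this section, $\lambda=cL$ with $1<c<2$. By Section 3.3, w.h.p. there are $(1+o(1))m$ isolated pairs and $|U|=O(m)=o(n)$. The reductions sample $G$ with $p$ rounded to within $n^{-3}$, which changes all probabilities by $o(1)$.

Both lower bounds use the fact that a risk-averse decision maker will find a perfect hedge whenever one exists.

**Proposition 7** *Let $f_1,\dots,f_h$ be linear forms on $\mathbb R^V$ with coefficients in $[-1,1]$. Define $2h$ equally likely scenarios by $X_v(j,\pm)=1\pm f_{jv}$, where $f_{jv}$ is the coefficient of $u_v$ in $f_j$. If $\rho$ is l.s.c. and expectation-bounded, then $\mathscr R(S)\ge1$. Equality holds if and only if the system $f_1(u)=\dots=f_h(u)=0$ has a nonzero solution $u\ge0$ supported in $S$.*

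**Proof:** A portfolio $u$ has loss $1\pm f_j(u)$ in scenario $(j,\pm)$. This loss has mean one, and it is constant exactly when all the forms vanish. The minimum in (1) is attained by lower semi-continuity. $\square$

**Proof of Theorem 3:** Suppose that such an algorithm exists, where we may assume $\varepsilon<1$. By the sparsification lemma [14], satisfiability of a formula of fixed width with $r$ variables reduces, in time $2^{\varepsilon r/4}r^{O(1)}$, to at most $2^{\varepsilon r/4}$ formulas with $r$ variables and $O(r)$ clauses. Consider one of these formulas.

Choose the least $n$ with $m\ge(1+\varepsilon/2)r$, so that $n=r^{O(1)}$. Sample $G$ and compute $P^*$. W.h.p., there are at least $r$ isolated pairs. Label the ends of $r$ of them by the literals $a_i,\bar a_i$. Choose distinct vertices $z$ and $s_j$ in $K$, one $s_j$ for each clause $C_j$. Apply Proposition 7 to the equations

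$$u_{a_i}+u_{\bar a_i}=u_z\quad(1\le i\le r),\qquad \sum_{a\in C_j}u_a=u_z+u_{s_j}\quad\text{for all }j,$$

and to one more equation stating that the remaining coordinates sum to zero. The weights lie in $\{0,1,2\}$, and there are $O(m)\le n$ scenarios.

Given a satisfying assignment, $K$ together with the true literals is a $k$-club by Proposition 5. It supports a solution in which $z$ and the true literals have value one.

Conversely, suppose that a $k$-club supports a nonzero nonnegative solution. Then $u_z>0$, since otherwise all coordinates vanish. The $k$-club cannot contain both ends of a far pair, so it contains exactly one of $a_i,\bar a_i$ for each $i$. The clause equations show that these literals satisfy the formula.

Thus, if the formula is satisfiable, every optimal $k$-club displays a satisfying assignment, which can be checked. A constant number of repetitions gives bounded error. The total time is at most

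$$2^{\varepsilon r/4}\,2^{(1-\varepsilon)(1+\varepsilon/2+o(1))r}=O\big(2^{(1-\varepsilon/4)r}\big)$$

for every clause width, contradicting randomized SETH. $\square$

When the weights are fixed in advance, the reduction cannot locate the far pairs. It uses their even distribution to impose a cardinality constraint instead.

**Proof of Theorem 4:** We reduce from vertex cover. Let $H$ be a graph on $\{1,\dots,g\}$, with $g$ large, and let $1\le\kappa<g$ be the required cover size. Put $n=g^A$ for a large integer constant $A$. Fix disjoint groups $V_1,\dots,V_g\subseteq V$ of size $s=n/g^2$, and let $\nu=s^2n^{-c}$. We choose $A$ so that

$$\nu\ge g^{10},\qquad \eta\le g^{-10},\qquad \sqrt\theta\,m\le\nu/g^3.$$

By (2), Chebyshev's inequality and Proposition 6, w.h.p. there are $\nu+O(\nu/g^3)$ isolated pairs between any two groups, and $\nu/2+O(\nu/g^3)$ inside each group.

Let $\tau$ be an integer within one of $(2\kappa+1)\nu/4$. Note that $\tau\le s$. Call $V_i$ *nearly intact* in $S$ if $|V_i\setminus S|\le\tau$. We claim that:

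- (N1) any $\kappa$ groups are nearly intact in some $k$-club containing $K$;
- (N2) no $k$-club has $\kappa+1$ nearly intact groups.

For (N1), add to $K$ one end of each isolated pair. If exactly one end lies in the chosen groups, keep that end. For the pairs between two chosen groups, split the omitted ends evenly between the two groups. Each chosen group then loses at most $\kappa\nu/2+O(\nu/g^2)\le\tau$ vertices.

For (N2), any $\kappa+1$ groups contain $(\kappa+1)^2\nu/2-O(\nu/g)>(\kappa+1)\tau$ disjoint far pairs. A $k$-club omits an end of each.

Now consider the following system in nonnegative variables:

$$u_v\le t_i\ \ (v\in V_i),\qquad \sum_{v\in V_i}u_v\ge(s-\tau)t_i,\qquad t_i\le z,\qquad t_i+t_j\ge z\ \ (ij\in E(H)).$$

Convert it to equations by adding slack variables. There are at most $2n/g$ auxiliary variables, namely $z$, the $t_i$ and the slacks. Represent each of them as the sum of $u_v$ over its own set of $\lfloor g/4\rfloor$ vertices outside the groups. Require all unused coordinates to sum to zero. Divide the equations by $s$, and apply Proposition 7. The resulting weights have at most $n$ scenarios and do not depend on $G$.

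Given its size, $U$ is a uniformly random subset of $V$. When $|U|\le n/2$, the probability that it contains one of the representing sets is at most $n2^{-\lfloor g/4\rfloor}=o(1)$. So w.h.p. every representing set meets $K$.

Suppose that $H$ has a vertex cover of size $\kappa$. Take a $k$-club $S$ from (N1) for the corresponding groups. Set $z=1$, set $t_i=1$ for $i$ in the cover, and set $u_v=1$ for the vertices of $S$ in these groups. Set the other $t_i$ and the other group coordinates to zero. The auxiliary values can be placed on $K$, so $\mathscr R(S)=1$.

Hence every optimal $k$-club $S'$ supports a nonzero solution. In it $z>0$, since otherwise all variables vanish. The indices with $t_i>0$ form a vertex cover, and their groups are nearly intact in $S'$. By (N2), the nearly intact groups of $S'$ form a vertex cover of size at most $\kappa$. The assumed algorithm thus finds a verifiable cover with probability at least $\zeta-o(1)$, which gives $\mathrm{NP}=\mathrm{RP}$. $\square$

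## 5 Case study: Higher moment coherent risk measures

The experiments in [18] use the measures [16]

$$\mathrm{HMCR}_{\alpha,q}(X)=\min_{t\in\mathbb R}\ t+(1-\alpha)^{-1}\|(X-t)^+\|_q,\qquad 0<\alpha<1,\quad q\ge1.$$

The case $q=1$ is conditional value-at-risk. On finite probability spaces, these measures are continuous and expectation-bounded, so all our results apply. Problem (1) is then a convex program, and a linear program when $q=1$. Table 1 summarizes the resulting easy–hard–easy pattern.

| $\lambda=c\ln n$ | Maximal $k$-clubs | Maximum weight $k$-club | RA-$k$ |
|---|---|---|---|
| $c<1$ | $n^{O(1)}$ | polynomial | polynomial |
| $1<c<2$ | $2^{(1/2+o(1))n^{2-c}}$ | polynomial | $2^{(1/2+o(1))n^{2-c}}$ |
| $c\ge2$ | $n^{O(1)}$ | polynomial | polynomial |

Table 1: Bounds that hold w.h.p. for fixed $k\ge2$, with an evaluation of (1) counted as one step. For rational $c\in(1,2)$, the RA-$k$ exponent is optimal for worst-case weights under randomized SETH.

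The lower bounds need the number $N$ of scenarios to grow. By Carathéodory's theorem, an optimal portfolio can be supported on at most $N+1$ vertices. In the dense range, Proposition 5 lets us test block by block whether such a support lies in a $k$-club. Hence, w.h.p., $n^{N+O(1)}$ steps and evaluations suffice there.

## 6 Conclusions

For fixed $k\ge2$ and densities outside the window $\lambda=\ln n+O(\ln\ln n)$, the maximum weight $k$-club problem on $G(n,p)$ is polynomially solvable with high probability. The risk-averse problem can be solved by enumerating the maximal $k$-clubs. For $\lambda=c\ln n$ with rational $1<c<2$, randomized SETH implies that this enumeration has the optimal exponent for every l.s.c. expectation-bounded risk measure. The asymptotic hardness at these densities is therefore due to risk aversion.

The results have three limitations. They say nothing about the window itself. In the sparse range, the degree of the polynomial comes from a compactness argument and is not explicit, and Algorithm 1 does not certify that its list is complete. Finally, the lower bounds use constructed loss distributions, so the complexity for independently sampled scenarios, as in [18], remains open when $N$ grows.
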